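\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\renv}{\overrightarrow{\operatorname{env}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmin}{arg\,min}

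\title{On the entropy threshold of right Bregman proximal methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman proximal methods with a Legendre kernel can be trapped by nonstationary points on the boundary of the domain. We show that, on bounded domains, these traps disappear if one minimizes over the \emph{second} argument of the Bregman distance and the gradient of the kernel blows up more slowly than that of the entropy. Every convex body carries such a kernel. Under a descent inequality and with exact steps, all cluster points of the resulting proximal gradient method are stationary, even when the smooth term is nonconvex.

Among strongly convex $C^2$ kernels whose distance is convex in the second argument, the growth condition is necessary and sufficient for guarantees that are uniform in the starting point. On bounded polyhedra and spectrahedra, and for Lipschitz gradients, an explicit kernel of this class yields an $\varepsilon$-stationary point in $O(\varepsilon^{-4}\ln^2(1/\varepsilon))$ steps. For separable kernels of this class on cubes, no exponent smaller than $4$ is valid in all dimensions, and in dimension five the usual left method may have no stationary cluster point at all. Finally, for a kernel with entropic growth outside this class, the right proximal point method converges to the wrong vertex of a linear program.
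\end{abstract}

\tableofcontents

\section{Introduction}

Let $\phi$ be a Legendre function on $\R^n$, let $X\coloneqq\dom\phi$ and $Y\coloneqq\operatorname{int}X$, and let
\[
D(x,y)\coloneqq\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y},\qquad (x,y)\in X\times Y,
\]
be its \emph{Bregman distance}. Consider the problem
\begin{equation}\label{eq:P}
\text{minimize}\quad F\coloneqq f+g\quad\text{over}\quad C\coloneqq\operatorname{cl}X,
\end{equation}
where $f$ is smooth and $g$ is convex. A proximal step can act on either argument of $D$, so there are a \emph{left} and a \emph{right} proximal gradient method with stepsize $\lambda>0$:
\begin{align}
y^{k+1}&\in\argmin_{y\in X}\bigl\{\ip{\nabla f(y^k)}{y}+g(y)+\tfrac1\lambda D(y,y^k)\bigr\},\tag{L}\label{eq:L}\\
y^{k+1}&\in\argmin_{y\in Y}\bigl\{\ip{\nabla f(y^k)}{y}+g(y)+\tfrac1\lambda D(y^k,y)\bigr\}.\tag{R}\label{eq:R}
\end{align}
For $f=0$ these are the two proximal point methods. The left method, which includes mirror descent, has an extensive theory \cite{CT93,BBT17,LFN18,BSTV18}. For the entropy, the right method goes back to \cite{Egg90,IST94}. Right proximal mappings for other kernels are studied in \cite{BCN06,BDL18,LOC20,TW25}.

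\subsection*{Stationarity at the boundary}

A Legendre kernel keeps the iterates in $Y$, at the price of slowing them down near the boundary. Chen, Li and So \cite{CLS24} showed that this creates \emph{spurious stationary points}. A left method started close to such a point stays close to it for arbitrarily many steps, although the point violates the first-order conditions of \eqref{eq:P}. The effect is visible even in the classical convex bound $D(x^\star,y^0)/(\lambda k)$, which can degenerate as $y^0$ approaches the boundary. For nonconvex problems, convergence results at the boundary rely on further hypotheses, such as a scaled Kurdyka--{\L}ojasiewicz inequality \cite{CS26,CFS26}.

Our starting point is the observation of Themelis and Wang \cite{TW25} that the two proximal mappings have different natural domains. The left one is defined on $Y$. The right one is defined on $X$, boundary points included, and so it may be able to move a boundary point inward. The well-posedness theorem of \cite{TW25} for the right mapping assumes $X=\R^n$, where this question does not arise.

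One variable is enough to see what decides the matter. If $\phi''(t)=1/t$ near the endpoint $0$, as for the entropy, then $D(0,y)=y$. A slope of $F$ smaller than $1/\lambda$ in modulus cannot pay for a step away from $0$. If instead $\phi''(t)=1/(t\ln(1/t))$ near $0$, the kernel is still essentially smooth, but $D(0,y)=o(y)$ and every negative slope pays. We call a kernel \emph{subentropic} if
\[
|\nabla\phi(y)|=o\bigl(\ln(1/d(y))\bigr)\quad\text{as}\quad d(y)\coloneqq\dist(y,\R^n\setminus Y)\to0 .
\]

\subsection*{Contribution}

We assume throughout that $C$ is bounded, and prove the following.
\begin{enumerate}
\item Every convex body is the domain of a subentropic Legendre kernel. For any such kernel, under a descent inequality and with exact steps, all cluster points of \eqref{eq:R} are stationary (Theorem~\ref{thm:general}). No second derivatives, polyhedrality or {\L}ojasiewicz inequality are needed.
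\item Among strongly convex $C^2$ kernels for which $D(x,\cdot)$ is convex, the subentropic ones are \emph{exactly} those for which \eqref{eq:R} has guarantees uniform in the starting point (Theorem~\ref{thm:main}).
\item On every bounded spectrahedron, and for Lipschitz $\nabla f$, an explicit kernel of this class gives the rate $O(\ln k/k)$ for convex problems. For nonconvex problems it gives an $\varepsilon$-stationary point in $O(\varepsilon^{-4}\ln^2(1/\varepsilon))$ steps. The starting point enters only through its objective value, and the matrix size only through a logarithm (Corollary~\ref{thm:spec}).
\item For every separable kernel of the class in (ii) on a cube of dimension at least five, there is a smooth problem on which \eqref{eq:L} has no stationary cluster point. The same holds for \eqref{eq:R} if the kernel is not subentropic (Theorem~\ref{thm:spiral}). For each of these kernels, no exponent smaller than $4$ is valid for \eqref{eq:R} in all dimensions (Theorem~\ref{thm:four}).
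\item In (i), the $o(\cdot)$ cannot be replaced by $O(\cdot)$, even for a linear program in two variables (Theorem~\ref{thm:LP}). Thus the right proximal point method does not minimize convex functions for every Legendre kernel.
\end{enumerate}
In particular, with one and the same kernel, the right method has polynomial complexity and the left method has no finite complexity bound at all.

For kernels as in (ii), it is classical to analyze right steps by telescoping $D(u,y^k)$ \cite{Egg90,IST94,BCN06}. This potential is unbounded. Our main estimate (Theorem~\ref{thm:regret}) replaces it by a bounded one, at an error per step that can be made arbitrarily small when the kernel is subentropic. The outcome resembles the tracking bounds of the fixed-share algorithm \cite{HW98}. Fixed share moves the iterates away from the boundary, whereas here such a move occurs only in the analysis.

These results concern Bregman methods with a fixed Legendre kernel. They are not the best rates for \eqref{eq:P} among all methods: for $g=0$, the conditional gradient method reaches the same stationarity measure in $O(\varepsilon^{-2})$ steps \cite{LJ16}. The recent right Bregman method of \cite{MBM26} rests on relative smoothness of $f\circ\nabla\phi^*$ in the mirror space, whereas our hypotheses on $f$ are in the original variable.

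\subsection*{Paper organization}

Section~\ref{sec:prelim} fixes the setting and introduces subentropic kernels. Section~\ref{sec:general} proves stationarity for all of them. Section~\ref{sec:convex} contains the characterization and the polynomial bounds, and Section~\ref{sec:sharp} the counterexamples and the lower bound.

\subsection*{Notation}

The Euclidean norm is $|\cdot|$, and $B(p,r)$ is a closed Euclidean ball. A \emph{convex body} is a compact convex set with nonempty interior. The function $d$ is $1$-Lipschitz and is concave on $C$. We write $H\coloneqq\nabla^2\phi$ when this exists, $\preceq$ for the semidefinite order, and $\|\cdot\|_1$ for the trace norm.

\section{Preliminaries}\label{sec:prelim}

The following is assumed without further mention.
\begin{center}
\fbox{\parbox{0.88\linewidth}{The kernel $\phi$ is proper, lsc, convex and Legendre, and its domain is bounded. The function $f$ is $C^1$ on a neighborhood of $C$. The function $g\colon C\to\R\cup\{\infty\}$ is lsc and convex, with $\dom g\cap Y\neq\emptyset$.}}
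\end{center}
Here \emph{Legendre} means that $\phi$ is differentiable and strictly convex on $Y\ne\emptyset$, and that $|\nabla\phi(y)|\to\infty$ as $d(y)\to0$. We will use that a proper lsc convex function is continuous along segments \cite[Thm.~7.5 and Cor.~7.5.1]{Roc70}.

\subsection{Runs and the stationarity gap}

A \emph{run} of \eqref{eq:L} or \eqref{eq:R} is a sequence in $Y\cap\dom g$ satisfying the corresponding inclusion. Runs of \eqref{eq:R} exist from every starting point in this set.

\begin{lemma}\label{thm:exist}
Let $p\in Y$ and $B(p,r)\subseteq Y$ with $r>0$. Then
\begin{equation}\label{eq:coercive}
D(p,y)\ge r|\nabla\phi(y)|+\phi(p)-\max_{B(p,r)}\phi\qquad\forall y\in Y .
\end{equation}
In particular, the minimum in \eqref{eq:R} is attained whenever $y^k\in Y$.
\end{lemma}
\begin{proof}
For a unit vector $e$, the inequality $D(p+re,y)\ge0$ reads $D(p,y)\ge r\ip{\nabla\phi(y)}e+\phi(p)-\phi(p+re)$. This gives \eqref{eq:coercive}. Since $g$ is bounded below on the compact set $C$, the gradient $\nabla\phi$ is bounded along a minimizing sequence in \eqref{eq:R}. Its cluster points therefore lie in $Y$, and they are minimizers by lower semicontinuity.
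\end{proof}

We measure stationarity by
\[
\gap(y)\coloneqq\max_{u\in\dom g}\bigl\{\ip{\nabla f(y)}{y-u}+g(y)-g(u)\bigr\},\qquad y\in C.
\]
This function is nonnegative and lsc, and it does not involve the kernel. A point is \emph{stationary} if its gap is zero. This means that $-\nabla f(y)$ is a subgradient at $y$ of $g$, extended by $\infty$ outside $C$. If $f$ is convex, then $F(y)-\min F\le\gap(y)$.

\subsection{Subentropic kernels}

\begin{definition}[subentropic kernel]
The kernel $\phi$ is \emph{subentropic} if $|\nabla\phi(y)|/\ln(1/d(y))\to0$ as $d(y)\to0$ with $y\in Y$.
\end{definition}

Our estimates are expressed through the normalized Jensen gap
\[
J_s(x,u)\coloneqq\frac{(1-s)\phi(x)+s\phi(u)-\phi(x+s(u-x))}{s},\qquad
\Omega(s)\coloneqq\sup_{x,u\in X}J_s(x,u),
\]
defined for $s\in(0,1)$.

\begin{lemma}\label{thm:J}
Let $x,u\in X$, at least one of them in $Y$, and set $x_t\coloneqq x+t(u-x)$. Then
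\[
\int_s^1\frac{D(x,x_t)}{t^2}\,dt=J_s(x,u)\qquad\text{and}\qquad D(u,x_s)\le J_s(x,u).
\]
\end{lemma}
\begin{proof}
The derivative of $t\mapsto(\phi(x_t)-\phi(x))/t$ on $(0,1)$ is $D(x,x_t)/t^2$, which gives the identity. The inequality follows from $J_s(x,u)=D(u,x_s)+\frac{1-s}{s}D(x,x_s)$.
\end{proof}

\begin{lemma}\label{thm:Omega}
If $\phi$ is subentropic, then $X=C$, the function $\Omega$ is finite, and $\Omega(s)=o(\ln(1/s))$ as $s\downarrow0$.
\end{lemma}
\begin{proof}
Fix $p\in Y$ and let $\varrho$ be the Euclidean diameter of $C$. For $t,s\in(0,1]$ set
\[
\Gamma(t)\coloneqq\max\{|\nabla\phi(y)| : d(y)\ge t\,d(p)\},\qquad I(s)\coloneqq\int_0^s\Gamma(t)\,dt .
\]
The function $\Gamma$ is nonincreasing and is $o(\ln(1/t))$. Hence $s\Gamma(s)\le I(s)=o(s\ln(1/s))$.

For $x\in C$, the point $x^t\coloneqq x+t(p-x)$ satisfies $d(x^t)\ge t\,d(p)$ by concavity. Integration along the segment gives $|\phi(x)-\phi(x^s)|\le\varrho I(s)$, so that $X=C$. If $z\in C$ and $|x-z|\le\varrho s$, then also $|\phi(x^s)-\phi(z^s)|\le\varrho s\Gamma(s)$. Altogether, $|\phi(x)-\phi(z)|\le3\varrho I(s)$. Therefore
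\[
J_s(x,u)=\phi(u)-\phi(x)+\frac{\phi(x)-\phi(x+s(u-x))}{s}\le3\varrho\Bigl(I(1)+\frac{I(s)}s\Bigr).\qedhere
\]
\end{proof}

Being subentropic places no restriction on the shape of the domain.

\begin{lemma}\label{thm:every}
Every convex body $C$ is the domain of a subentropic Legendre kernel that is $1$-strongly convex for the Euclidean norm.
\end{lemma}
\begin{proof}
Let $C_j\coloneqq\{y\in C: d(y)\ge2^{-j}\}$, and choose $j_0\ge1$ such that $C_{j_0}$ contains a ball $B(p,r)$. Let $e_j\ge0$ be the Euclidean Moreau envelope of $\dist(\cdot,C_j)$ with parameter $2^{-j}$. This function is convex and $C^1$, and it vanishes on $C_j$. Outside $C_j$,
\[
\nabla e_j(y)=\min\{1,2^j\dist(y,C_j)\}\,n_j(y),
\]
where $n_j(y)$ is the unit vector pointing to $y$ from its projection onto $C_j$. Since $B(p,r)\subseteq C_j$, we have $\ip{n_j(y)}{y-p}\ge r$.

Set $\phi\coloneqq\frac12|\cdot|^2+\sum_{j\ge j_0}e_j/j$ on $C$, and $\phi\coloneqq\infty$ elsewhere. This function is lsc and $1$-strongly convex, and the sum is locally finite in the interior of $C$. Only indices with $2^{-j}>d(y)$ contribute to $\nabla\phi(y)$, so $|\nabla\phi(y)|=O(\ln\ln(1/d(y)))$. Each index with $2^{-j-1}\ge d(y)$ satisfies $\dist(y,C_j)\ge2^{-j-1}$, and thus contributes at least $r/(2j)$ to $\ip{\nabla\phi(y)}{y-p}$. The other indices contribute nonnegative amounts. Hence $|\nabla\phi(y)|\to\infty$ as $d(y)\to0$. Finally, $\dom\phi=C$ by Lemma~\ref{thm:Omega}.
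\end{proof}

\section{Stationarity for subentropic kernels}\label{sec:general}

In this section we only ask that $f$ satisfy the descent inequality
\begin{equation}\label{eq:descent}
f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\tfrac1\lambda D(x,y)\qquad\forall x,y\in Y .
\end{equation}
The arguments of $D$ are reversed with respect to relative smoothness. The inequality holds for every $\lambda$ if $f=0$. It also holds if $\nabla f$ is $L$-Lipschitz, $\phi$ is $1$-strongly convex and $\lambda L\le1$. The subproblems in \eqref{eq:R} need not be convex here, and they are understood to be solved globally.

\begin{theorem}\label{thm:general}
Suppose that $\phi$ is subentropic and that \eqref{eq:descent} holds. Let $(y^k)$ be a run of \eqref{eq:R} with $F(y^0)-\min F\le\Delta$. Then the following hold:
\begin{enumerate}
\item $\gap(y^k)\to0$, and every cluster point of $(y^k)$ is stationary.
\item For every $K\ge2$,
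\[
\min_{k<K}\gap(y^k)\le\frac{\Delta+\lambda^{-1}\Omega(1/K)}{\ln K},
\]
and the right-hand side tends to zero as $K\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $y=y^k$ and $\delta_k\coloneqq F(y^k)-F(y^{k+1})$. Let $u\in C=X$ attain the maximum in $\gap(y)$. For $t\in[0,1)$, the point $y_t\coloneqq y+t(u-y)$ lies in $Y$. By \eqref{eq:descent}, the minimality of $y^{k+1}$ and the convexity of $g$,
\begin{align*}
F(y^{k+1})&\le f(y)+\ip{\nabla f(y)}{y_t-y}+g(y_t)+\tfrac1\lambda D(y,y_t)\\
&\le F(y)-t\gap(y)+\tfrac1\lambda D(y,y_t).
\end{align*}
The choice $t=0$ shows that $\delta_k\ge0$, so $\sum_k\delta_k\le\Delta$. Now divide by $t^2$ and integrate over $(s,1)$. By Lemma~\ref{thm:J},
\begin{equation}\label{eq:onestep}
\gap(y^k)\ln(1/s)\le\delta_k/s+\Omega(s)/\lambda\qquad\forall s\in(0,1).
\end{equation}
Letting $k\to\infty$ and then $s\downarrow0$, Lemma~\ref{thm:Omega} gives $\gap(y^k)\to0$. Cluster points are stationary because the gap is lsc. For (ii), choose $k<K$ with $\delta_k\le\Delta/K$ and take $s=1/K$ in \eqref{eq:onestep}.
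\end{proof}

\section{Distances that are convex in the second argument}\label{sec:convex}

The bound in Theorem~\ref{thm:general} is uniform but slow, because it uses one step at a time. We now turn to kernels for which the subproblems in \eqref{eq:R} are convex; see \cite{BB01} for a study of this property. For these kernels the progress of successive steps can be added up.

\begin{assumption}\label{ass:A}
The kernel $\phi$ is $C^2$ on $Y$ and $1$-strongly convex for some norm $\|\cdot\|$, and $D(x,\cdot)$ is convex on $Y$ for every $x\in Y$.
\end{assumption}

In this section, $R$ is the diameter of $C$ in the norm $\|\cdot\|$. Lipschitz constants of $\nabla f$ refer to $\|\cdot\|$ and its dual norm.

\begin{lemma}\label{thm:mono}
Suppose that Assumption~\ref{ass:A} holds, and let $x\in C$ and $u\in Y$. Then $y\mapsto H(y)(y-x)$ is monotone on $Y$. Moreover, with $\psi(t)\coloneqq\phi(x+t(u-x))$, the function $t\psi''(t)$ is nondecreasing on $(0,1]$.
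\end{lemma}
\begin{proof}
For $x\in Y$, the mapping is the gradient of the convex function $D(x,\cdot)$. Monotonicity extends to $x\in C$ by continuity. The second claim follows because $t\psi''(t)=\ip{H(x_t)(x_t-x)}{u-x}$, where $x_t=x+t(u-x)$.
\end{proof}

\subsection{A bounded potential}

The optimality condition of \eqref{eq:R} in the direction $u-y^{k+1}$ gives, for every $u\in\dom g$,
\begin{equation}\label{eq:opt}
\lambda\bigl[\ip{\nabla f(y^k)}{y^{k+1}-u}+g(y^{k+1})-g(u)\bigr]\le\ip{H(y^{k+1})(y^k-y^{k+1})}{y^{k+1}-u}.
\end{equation}
This suggests the following quantity, which depends on the kernel alone:
\[
\Reg(m)\coloneqq\sup\Bigl\{\sum_{k=0}^{m-1}\ip{H(y^{k+1})(y^k-y^{k+1})}{y^{k+1}-u}\;:\;y^0,\dots,y^m\in Y,\ u\in C\Bigr\}.
\]
For $u\in Y$, convexity of $D(u,\cdot)$ bounds the sum by $D(u,y^0)$. By \eqref{eq:coercive}, this bound tends to infinity as $y^0$ approaches the boundary, whatever the kernel. The next one does not depend on $y^0$.

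\begin{theorem}\label{thm:regret}
Under Assumption~\ref{ass:A}, one has $\Reg(m)\le3\,\Omega(e^{-m-1})$ for every $m\ge1$.
\end{theorem}
\begin{proof}
By continuity it suffices to consider $u\in Y$. Let $s\coloneqq e^{-m-1}$. For $x\in Y$ write $x_s\coloneqq x+s(u-x)$ and
\[
V(x)\coloneqq D(u,x_s).
\]
By Lemma~\ref{thm:J}, $0\le V\le\Omega(s)$.

Fix $x,y\in Y$ and let $\psi(t)\coloneqq\phi(y+t(u-y))$. Monotonicity of $H(\cdot)(\cdot-x)$ at the points $y$ and $y_s$ gives
\begin{align*}
\ip{H(y)(x-y)}{y-u}&\le\ip{H(y_s)(y_s-x)}{u-y}\\
&=\ip{H(y_s)(x-y)}{y-u}+s\psi''(s).
\end{align*}
The first term is controlled by the convexity of $D(u,\cdot)$:
\[
V(x)-V(y)\ge\ip{H(y_s)(y_s-u)}{x_s-y_s}=(1-s)^2\ip{H(y_s)(x-y)}{y-u}.
\]
For the second term, Taylor's formula and Lemma~\ref{thm:mono} give
\[
V(y)=\int_s^1(1-t)\psi''(t)\,dt\ge s\psi''(s)\int_s^1\frac{1-t}{t}\,dt\ge m\,s\psi''(s).
\]
Combining the three displays,
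\[
\ip{H(y)(x-y)}{y-u}\le\frac{V(x)-V(y)}{(1-s)^2}+\frac{\Omega(s)}m .
\]
Sum this over $(x,y)=(y^k,y^{k+1})$ and use $(1-s)^{-2}\le2$.
\end{proof}

\subsection{Complexity bounds}

Since $\Reg(m)$ does not depend on the starting point, it applies to any $m$ consecutive steps of a run. This is what makes it useful for nonconvex problems.

\begin{theorem}\label{thm:rates}
Suppose that Assumption~\ref{ass:A} holds, that $\nabla f$ is $L$-Lipschitz on $C$, and that $\lambda L\le\frac12$. Let $(y^k)$ be a run of \eqref{eq:R} with $F(y^0)-\min F\le\Delta$. Then the following hold:
\begin{enumerate}
\item If $f$ is convex, then $F(y^K)-\min F\le\bigl(\lambda^{-1}\Reg(K)+\Delta\bigr)/K$ for every $K\ge1$.
\item Whether or not $f$ is convex, for all integers $K\ge m\ge1$,
\[
\min_{k<K}\gap(y^k)\le\frac{\Reg(m)}{\lambda m}+\frac{2m\Delta}{K}+3LRm\sqrt{\frac{2\lambda\Delta}{K}} .
\]
\end{enumerate}
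\end{theorem}
\begin{proof}
Compare $y^{k+1}$ with $y^k$ in \eqref{eq:R}, and use the descent lemma together with $D(x,y)\ge\frac12\|x-y\|^2$. This yields
\begin{equation}\label{eq:suff}
\|y^{k+1}-y^k\|^2\le4\lambda\bigl(F(y^k)-F(y^{k+1})\bigr).
\end{equation}
Denote by $E_k(u)$ the expression in square brackets in \eqref{eq:opt}.
\begin{itemize}
\item ``(i)'' Let $u$ minimize $F$. Convexity of $f$ and the descent lemma give
\[
F(y^{k+1})-F(u)\le E_k(u)+\tfrac L2\|y^{k+1}-y^k\|^2 .
\]
By \eqref{eq:opt} and \eqref{eq:suff}, the right-hand sides for $k<K$ sum to at most $\lambda^{-1}\Reg(K)+\Delta$. The claim follows because $F(y^k)$ is nonincreasing.

\item ``(ii)'' The first $K$ steps contain at least $K/(2m)$ disjoint blocks of $m$ consecutive steps. On one of them, $F$ decreases by an amount $\delta\le2m\Delta/K$. Relabel this block as $y^0,\dots,y^m$, and let $\rho\coloneqq\max_{k\le m}\|y^k-y^0\|$. Then $\rho\le R$, and $\rho\le2\sqrt{\lambda m\delta}$ by \eqref{eq:suff}. Let $u$ attain the maximum in $\gap(y^0)$. For $k<m$,
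\begin{align*}
E_k(u)-\gap(y^0)&=\ip{\nabla f(y^k)-\nabla f(y^0)}{y^{k+1}-u}\\
&\qquad+\ip{\nabla f(y^0)}{y^{k+1}-y^0}+g(y^{k+1})-g(y^0)\\
&\ge-LR\rho+F(y^{k+1})-F(y^0)-\tfrac L2\rho^2\\
&\ge-\tfrac32LR\rho-\delta .
\end{align*}
Averaging over $k<m$ and using \eqref{eq:opt} gives $\gap(y^0)\le\Reg(m)/(\lambda m)+\delta+3LR\sqrt{\lambda m\delta}$.\qedhere
\end{itemize}
\end{proof}

\subsection{A characterization of subentropic kernels}

Following \cite{TW25}, we regard the right envelope with unit stepsize,
\[
\renv\,h(x)\coloneqq\inf_{y\in Y}\{h(y)+D(x,y)\},
\]
as a function on all of $X$. Its values at boundary points detect the traps.

\begin{theorem}[the entropy threshold]\label{thm:main}
Under Assumption~\ref{ass:A}, the following are equivalent:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\phi$ is subentropic.
\item $\Reg(m)=o(m)$.
\item For all $L,\Delta,\varepsilon>0$ and $0<\lambda\le1/(2L)$ there is $K$ with the following property: on every problem \eqref{eq:P} with $L$-Lipschitz $\nabla f$, every run of \eqref{eq:R} with $F(y^0)-\min F\le\Delta$ satisfies $\min_{k<K}\gap(y^k)\le\varepsilon$.
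\item For $g=0$, $\lambda=1$ and every linear $f$, one has $f(y^k)\to\min_Cf$ uniformly over all runs of \eqref{eq:R}.
\item For every linear $f$, each $b\in X$ with $\renv f(b)\ge f(b)$ minimizes $f$ over $C$.
\end{enumerate}
\end{theorem}
\begin{proof}~
\begin{itemize}
\item ``(a) $\Rightarrow$ (b)'' Combine Lemma~\ref{thm:Omega} and Theorem~\ref{thm:regret}.
\item ``(b) $\Rightarrow$ (c)'' In Theorem~\ref{thm:rates}(ii), choose first $m$ and then $K$.
\item ``(c) $\Rightarrow$ (d)'' Here $\gap=f-\min_Cf$, which is bounded on $C$ and nonincreasing along runs.
\item ``(a) $\Rightarrow$ (e)'' Let $u\in Y$. The hypothesis on $b$ gives $t(f(b)-f(u))\le D(b,b+t(u-b))$ for $t\in(0,1]$. By Lemma~\ref{thm:J}, $(f(b)-f(u))\ln(1/s)\le\Omega(s)$. Letting $s\downarrow0$ yields $f(b)\le f(u)$.
\end{itemize}
Suppose now that (a) fails. We construct a boundary point that violates both (d) and (e). Fix a ball $B(p,r)\subseteq Y$.

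\emph{Step 1: a segment with entropic growth.} There are $\kappa_0>0$ and $w^j\in Y$ with $d(w^j)\to0$ and $|\nabla\phi(w^j)|\ge\kappa_0\ln(1/d(w^j))$. Write $w^j=b^j+t_j(p-b^j)$ with $b^j\in C\setminus Y$ and $t_j\in(0,1)$. Then $t_jd(p)\le d(w^j)\le t_j|p-b^j|$, so $t_j\to0$. After passing to a subsequence, $b^j\to b$. Let
\[
\psi_j(t)\coloneqq\phi(b^j+t(p-b^j)),\qquad z_t\coloneqq b+t(p-b),\qquad\psi(t)\coloneqq\phi(z_t),
\]
and let $\kappa\coloneqq r\kappa_0$. Since $\phi$ is bounded below, \eqref{eq:coercive} gives
\[
-(1-t_j)\psi_j'(t_j)=\ip{\nabla\phi(w^j)}{w^j-p}\ge\kappa\ln(1/t_j)-O(1).
\]
For fixed $s\in(0,1)$ and large $j$, Lemma~\ref{thm:mono} gives
\[
-\psi_j'(t_j)\le-\psi_j'(s)+s\psi_j''(s)\ln(s/t_j).
\]
Dividing by $\ln(1/t_j)$ and passing to the limit, we obtain $s\psi''(s)\ge\kappa$ for all $s\in(0,1)$. Also $\psi''(t)\le\psi''(1)/t$, so $\psi$ is bounded on $(0,1]$ and $b\in X$.

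\emph{Step 2: a linear minorant.} Let $c_t\coloneqq H(z_t)(z_t-b)$, so that $\ip{c_t}{p-b}=t\psi''(t)\ge\kappa$. By Lemma~\ref{thm:mono},
\[
\ip{c_t}{y-z_t}\le\ip{H(y)(y-b)}{y-z_t},
\]
and the right-hand side is bounded over $y\in B(p,r)$ and $t\in(0,1)$. Since $\ip{c_t}{p-z_t}\ge0$, the choice $y=p+rc_t/|c_t|$ shows that $c_t$ is bounded. Let $c$ be a cluster point of $c_t$ as $t\downarrow0$, and set $f\coloneqq-\frac12\ip c\cdot$. Then $f(p)\le f(b)-\kappa/2$, so $b$ does not minimize $f$.

Convexity and nonnegativity of $D(x,\cdot)$ give
\begin{equation}\label{eq:minor}
D(x,y)\ge\ip{H(z_t)(z_t-x)}{y-z_t}\qquad\forall x,y\in Y .
\end{equation}
Let $x\to b$ along the segment $[p,b]$, and then $t\downarrow0$ with $c_t\to c$. This yields $D(b,y)\ge\ip c{y-b}$. Averaging with $D(b,y)\ge0$ gives $f(y)+D(b,y)\ge f(b)$ for all $y\in Y$. Hence (e) fails.

\emph{Step 3: trapping.} Let $Y\ni x^j\to b$, and let $v^j$ be obtained from $x^j$ by one step of \eqref{eq:R} for this $f$, with $g=0$ and $\lambda=1$. Then $D(x^j,v^j)\le\frac12\ip c{v^j-x^j}$. Along any subsequence with $v^j\to v$, use \eqref{eq:minor}, letting first $j\to\infty$ and then $t\downarrow0$. We obtain
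\[
\ip c{v-b}\le\liminf_jD(x^j,v^j)\le\limsup_jD(x^j,v^j)\le\tfrac12\ip c{v-b}.
\]
Thus $\ip c{v-b}\le0$ and $D(x^j,v^j)\to0$, so $v=b$ by strong convexity. By induction, for each fixed $k$ we have $y^k\to b$ as $y^0\to b$. Hence (d) fails.
\end{proof}

\begin{remark}[the left method]
No Legendre kernel satisfies the analogue of (d) for \eqref{eq:L}. Indeed, let $f=\ip c\cdot$ with $c\ne0$, and start at $y^0=\nabla\phi^*(Tc)$. Then $y^k=\nabla\phi^*((T-k)c)$, so for fixed $k$ one has $f(y^k)\to\max_Cf$ as $T\to\infty$. This is the phenomenon of \cite{CLS24}.
\end{remark}

\subsection{An explicit kernel on spectrahedra}

Let $A$ be an injective affine mapping from $\R^n$ to the symmetric $\nu\times\nu$ matrices. Suppose that $C=\{y:A(y)\succeq0\}$ is bounded and that $A(p)\succ0$ for some $p$. After scaling, $\tr A\le1$ on $C$. We use the norm $\|v\|\coloneqq\|A(v)-A(0)\|_1$, for which $R\le2$. Diagonal $A$ gives all polytopes. For the unit simplex, taken within its affine hull, the norm is the $\ell_1$ norm.

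Let $S(M)\coloneqq\tr(M\ln M)$. Define $\phi\coloneqq\infty$ outside $C$, and
\begin{equation}\label{eq:kernel}
\phi(y)\coloneqq\sum_{j\ge1}2^{2-j}\,S\bigl(A(y)+s_jI\bigr)\quad\text{for }y\in C,\qquad s_j\coloneqq\tfrac1\nu\exp(-2^j).
\end{equation}

\begin{lemma}\label{thm:kernel}
The kernel \eqref{eq:kernel} is Legendre and satisfies Assumption~\ref{ass:A}. For $s\le1/e$,
\[
\Omega(s)\le24+8\ln(2\nu)+8\log_2\ln(1/s).
\]
\end{lemma}
\begin{proof}
The series converges uniformly on $C$. On $Y=\{y:A(y)\succ0\}$ it converges locally uniformly with all derivatives.

\emph{Convexity.} Since the logarithm is operator concave \cite[Ch.~V]{Bha97}, the Bregman distance $\tr(M\ln M-M\ln N-M+N)$ of $S$ is convex in $N$. Hence $D(x,\cdot)$ is convex.

Next let $M\succ0$ have unit trace, and decompose a symmetric matrix as $V=\tau M+V_0$ with $\tr V_0=0$. The quantum Pinsker inequality \cite[Ch.~5]{Wat18} states that $\tr N(\ln N-\ln M)\ge\frac12\|N-M\|_1^2$ for $N\succ0$ of unit trace. It implies $\nabla^2S(M)[V_0,V_0]\ge\|V_0\|_1^2$. Since $\nabla^2S(M)[M,\cdot]=\tr$, we get
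\[
\nabla^2S(M)[V,V]\ge\tau^2+\|V_0\|_1^2\ge\tfrac12\|V\|_1^2 .
\]
By homogeneity, $S$ is $\frac14$-strongly convex where $\tr M\le2$. The matrices in \eqref{eq:kernel} have trace at most $2$, and the weights sum to $4$. So $\phi$ is $1$-strongly convex.

\emph{Essential smoothness.} Let $h(t)\coloneqq\sum_j2^{2-j}(1+\ln(t+s_j))$. Then
\[
\ip{\nabla\phi(y)}{p-y}=\tr\bigl[h(A(y))\,(A(p)-A(y))\bigr].
\]
On $(0,1]$, the function $h$ is bounded above and $t\,h(t)$ is bounded. Moreover $h(t)\to-\infty$ as $t\downarrow0$, because $\sum_j2^{-j}\ln s_j=-\infty$. Since $A(p)\succ0$, the trace above tends to $-\infty$ as the least eigenvalue of $A(y)$ tends to zero.

\emph{The Jensen gap.} For $x,u\in C$, let $M\coloneqq A(x)+s_jI$, $U\coloneqq A(u)+s_jI$ and $N\coloneqq(1-s)M+sU$. Apart from its weight, the $j$-th term of $J_s(x,u)$ equals
\[
\tfrac{1-s}{s}\tr M(\ln M-\ln N)+\tr U(\ln U-\ln N).
\]
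We use operator monotonicity of the logarithm. From $N\succeq(1-s)M$, the first summand is at most $2$. From $N\succeq sU$, $N\succeq s_jI$ and $U\preceq2I$, the second is at most $2\min\{\ln(1/s),\ln(2\nu)+2^j\}$. It remains to sum over $j$, noting that $\sum_{j\ge1}\min\{2^{-j}\ell,1\}\le2+\log_2\ell$ for $\ell\ge1$.
\end{proof}

\begin{corollary}\label{thm:spec}
The kernel \eqref{eq:kernel} is subentropic. Suppose that $\nabla f$ is $L$-Lipschitz on $C$ and $\lambda=1/(2L)$, and let $(y^k)$ be a run of \eqref{eq:R} with $F(y^0)-\min F\le\Delta$. Then the following hold, with absolute implied constants:
\begin{enumerate}
\item If $f$ is convex, then $F(y^k)-\min F=O\bigl((L\ln(2\nu k)+\Delta)/k\bigr)$.
\item For $0<\varepsilon\le\min\{L,\Delta\}$, one has $\gap(y^k)\le\varepsilon$ for some
\[
k=O\Bigl(\frac{L^3\Delta}{\varepsilon^4}\ln^2\frac{2\nu L}{\varepsilon}\Bigr).
\]
\end{enumerate}
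\end{corollary}
\begin{proof}
Lemma~\ref{thm:kernel} and Theorem~\ref{thm:regret} give $\Reg(m)=O(\ln(2\nu m))$. So the kernel is subentropic by Theorem~\ref{thm:main}, and (i) follows from Theorem~\ref{thm:rates}(i). For (ii), apply Theorem~\ref{thm:rates}(ii) with $m$ of order $(L/\varepsilon)\ln(2\nu L/\varepsilon)$ and $K$ of order $L\Delta m^2/\varepsilon^2$.
\end{proof}

\section{Sharpness}\label{sec:sharp}

In this section $g=0$, and Lipschitz constants are Euclidean.

\subsection{Failure on a linear program}

Theorem~\ref{thm:main} shows that entropic growth destroys uniformity. Without convexity of $D(x,\cdot)$, it can destroy convergence to a solution even for a linear objective. Let $\phi_0(y)\coloneqq\sum_{i=1}^2[y_i\ln y_i+(1-y_i)\ln(1-y_i)]$ be the Fermi--Dirac entropy on $[0,1]^2$.

\begin{theorem}\label{thm:LP}
For every $\lambda\in(0,\frac1{100}]$ there is a Legendre kernel $\phi$ on $[0,1]^2$ with the following properties:
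\begin{enumerate}
\item It is real analytic on $Y$, $\nabla\phi-\nabla\phi_0$ is bounded, and $(1-\lambda)\nabla^2\phi_0\preceq H\preceq(1+\lambda)\nabla^2\phi_0$. In particular, $|\nabla\phi(y)|=O(\ln(1/d(y)))$.
\item For $f(y)=y_1-y_2$, every run of \eqref{eq:R} with stepsize $\lambda$ that starts in a certain nonempty open set converges to $(0,0)$. The only minimizer of $f$ is $(0,1)$.
\end{enumerate}
\end{theorem}

Since $f$ is linear, \eqref{eq:R} is here also the right proximal point method for $f$.

\begin{proof}
We add to $\phi_0$ an oscillation whose period matches the step in $\ln y_1$. Let $\tau\coloneqq\ln(1+\lambda)$ and, for a small $\beta>0$, set
\[
W(t)\coloneqq-\frac{3\tau}{2\pi}\sin\frac{2\pi t}{\tau},\qquad Q(s)\coloneqq\frac{\beta s}{\beta+s},\qquad\chi(y)\coloneqq y_1\,Q(y_2/y_1)\,W(\ln y_1).
\]
Then $|W|\le\lambda/2$ and $|W'|\le3$. For $s>0$,
\[
0<Q'\le1,\qquad s|Q''|\le1,\qquad\max\{sQ',s^2|Q''|\}\le Q\le\min\{s,\beta\}.
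\]
Below, $s=y_2/y_1$, and constants in $O(\cdot)$ depend only on $\lambda$. The partial derivatives of $\chi$ are $\chi_1=(Q-sQ')W+QW'$, $\chi_2=Q'W$, and
\begin{gather*}
y_1\chi_{11}=s^2Q''W+(Q-2sQ')W'+QW''=O(Q),\qquad y_2\chi_{22}=sQ''W,\\
y_1\chi_{12}=Q'W'-sQ''W,\qquad y_2\chi_{12}=O(Q).
\end{gather*}

\begin{itemize}
\item ``(i)'' The gradient of $\chi$ is bounded, so $\chi$ extends continuously to the square. Let $\phi\coloneqq\phi_0+\chi$. The matrix $(\sqrt{y_iy_j}\,\chi_{ij})$ has one entry bounded by $\lambda/2$ in modulus, and its other entries are $O(\sqrt\beta)$. For small $\beta$ it follows that $\pm\nabla^2\chi\preceq\lambda\diag(y)^{-1}\preceq\lambda\nabla^2\phi_0$. This proves (i), and shows that $\phi$ is Legendre.

\item ``(ii)'' Let $y$ be obtained from $x$ by one step. Put $\xi_i\coloneqq x_i/y_i-1$ and $G\coloneqq H(y)\diag(y)$. The optimality condition is $G\xi=\lambda(1,-1)^\top$, where
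\[
G=\begin{pmatrix}\frac1{1-y_1}+O(Q)&O(Q)\\[2pt] Q'W'-sQ''W&\frac1{1-y_2}+sQ''W\end{pmatrix}.
\]
Everywhere on $Y$ we have $G_{11}\ge1-O(\beta)$, $G_{12}=O(\beta)$, $|G_{21}|\le3.005$ and $G_{22}\ge0.995$. Fix $\beta$ so small that these bounds force $|\xi_1|\le1.01\lambda$ and $|\xi_2|\le5\lambda$. With $\mu(x)\coloneqq x_1+x_2/x_1$, it follows that $\mu(y)\le2\mu(x)$.

Suppose that $\mu(x)\le\mu_0$ and $\dist(\ln x_1,\tau\mathbb Z)\le\tau/30$, where $\mu_0$ is small. The first row of the system gives $\xi_1=\lambda+O(\mu(x))$, and hence
\begin{equation}\label{eq:phase}
\ln y_1=\ln x_1-\tau+O(\mu(x)).
\end{equation}
For $\mu_0$ small enough we therefore have $\xi_1\ge0.99\lambda$, $\dist(\ln y_1,\tau\mathbb Z)\le\tau/20$, $Q'(s)\ge0.98$ and $G_{22}\le1.01$. Then $W'(\ln y_1)\le-2.85$ and $G_{21}\le-2.78$. The second row gives
\[
\xi_2=(-\lambda-G_{21}\xi_1)/G_{22}\ge1.5\lambda .
\]
Consequently,
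\begin{equation}\label{eq:contract}
\mu(y)\le\rho\,\mu(x),\qquad\rho\coloneqq\max\Bigl\{\frac1{1+0.99\lambda},\frac{1+1.01\lambda}{1+1.5\lambda}\Bigr\}<1 .
\end{equation}
Start with $\dist(\ln y_1^0,\tau\mathbb Z)<\tau/60$ and $\mu(y^0)$ sufficiently small. By induction, \eqref{eq:phase} and \eqref{eq:contract} apply at every step, because the errors in \eqref{eq:phase} add up to $O(\mu(y^0)/(1-\rho))\le\tau/60$. Thus $\mu(y^k)\to0$, and so $y^k\to(0,0)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Prescribing a run}

For the rest of the section, $\theta$ is a Legendre function of one variable with $\operatorname{int}\dom\theta=(0,1)$ that satisfies Assumption~\ref{ass:A}. We consider
\begin{equation}\label{eq:sep}
\phi(y)=\sum_{i=1}^n\theta(y_i),\qquad C=[0,1]^n .
\end{equation}
Examples are the Fermi--Dirac entropy and the kernel \eqref{eq:kernel} with $A(y)=\frac1n\diag(y_1,1-y_1,\dots,y_n,1-y_n)$.

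By Lemma~\ref{thm:mono}, the positive function $a(t)\coloneqq t\theta''(t)$ is nondecreasing, and so is $t\theta''(1-t)$. If both tend to zero as $t\downarrow0$, then $\phi$ is subentropic, by integration. These monotonicity properties also show that $t\mapsto\theta''(t)(t-x)$ is strictly increasing for each $x\in(0,1)$. Hence the steps of \eqref{eq:R} are unique. The two methods are characterized by
\begin{align*}
\eqref{eq:L}:&\quad\lambda\nabla f(y^k)=\nabla\phi(y^k)-\nabla\phi(y^{k+1}),\\
\eqref{eq:R}:&\quad\lambda\nabla f(y^k)=H(y^{k+1})(y^k-y^{k+1}).
\end{align*}
We will choose the run first, and then find an objective with the required gradients.

\begin{fact}[Whitney--Glaeser {\cite{Whi34,Gla58}}; see also {\cite{ALM18}}]\label{thm:whitney}
Let $E\subseteq\R^n$, $h\colon E\to\R$ and $q\colon E\to\R^n$. Suppose that, for all $z,z'\in E$,
\[
|q(z)-q(z')|\le M|z-z'|,\qquad|h(z)-h(z')-\ip{q(z')}{z-z'}|\le M|z-z'|^2 .
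\]
Then $h$ has a $C^1$ extension to $\R^n$ whose gradient equals $q$ on $E$ and is $c_nM$-Lipschitz, where $c_n$ depends only on $n$.
\end{fact}

\begin{lemma}\label{thm:interp}
Let $z^k\in\R^n$ be distinct points and let $q^k\in\R^n$, with $k$ ranging over an interval of integers. Let $\Lambda\ge1$ and $\delta>0$. Suppose that $|q^{k+1}-q^k|\le\delta|z^{k+1}-z^k|$ for all $k$, and that each pair $j<k$ is of one of two kinds:
\begin{itemize}
\item near: $\sum_{l=j}^{k-1}|z^{l+1}-z^l|\le\Lambda|z^k-z^j|$;
\item far: $|q^j|+|q^k|\le\delta|z^k-z^j|$ and $\bigl|\sum_{l=j}^{k-1}\ip{q^l}{z^{l+1}-z^l}\bigr|\le\delta|z^k-z^j|^2$.
\end{itemize}
Then there is a function on $\R^n$ whose gradient is $2c_n\Lambda^2\delta$-Lipschitz and equals $q^k$ at each $z^k$.
\end{lemma}
\begin{proof}
Define values by $h(z^{k+1})-h(z^k)=\ip{q^k}{z^{k+1}-z^k}$. For a near pair, any two of $q^j,\dots,q^k$ differ by at most $\Lambda\delta|z^k-z^j|$. So for $i\in\{j,k\}$ the remainder $\sum_{l=j}^{k-1}\ip{q^l-q^i}{z^{l+1}-z^l}$ is at most $\Lambda^2\delta|z^k-z^j|^2$ in modulus. For a far pair, the triangle inequality gives the conditions of Fact~\ref{thm:whitney} with $M=2\delta$.
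\end{proof}

The next lemma keeps a coordinate near zero when the force acting on it is positive on average.

\begin{lemma}\label{thm:pin}
Let $0<\sigma\le\alpha/100$ and $|w|\le2$. Let $x,x^+\in(0,1)$ satisfy $\theta''(x^+)(x-x^+)=\sigma w$, and suppose that $a(x^+)\ge\alpha$. Then $x^+\le x/0.98$. If also $a(x^+)\le1.01\alpha$, then
\[
\ln x^+\le\ln x-\tfrac\sigma\alpha\bigl(w-\tfrac18\bigr).
\]
\end{lemma}
\begin{proof}
We have $x/x^+=1+\xi$, where $\xi\coloneqq\sigma w/a(x^+)$ satisfies $|\xi|\le0.02$. This gives the first claim. For the second, combine $\ln(1+\xi)\ge\xi-\xi^2$ with $|\xi-\sigma w/\alpha|\le0.02\,\sigma/\alpha$ and $\xi^2\le0.04\,\sigma/\alpha$.
\end{proof}

Both constructions below use points $y=(x,z)$ with $x\in(0,\frac12]^3$. The coordinates $z$ move slowly in the interior of the cube. The partial derivatives of $f$ in $x$ are $\varepsilon w_1,\varepsilon w_2,\varepsilon w_3$. Each $w_i$ is positive on average along the run, but $\min_iw_i\le-\frac14$ at every step. Replacing the corresponding coordinate $x_i$ by $1$ shows that
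\begin{equation}\label{eq:gaplow}
\gap(y)\ge\varepsilon/8 .
\end{equation}

\subsection{Runs without stationary cluster points}

In the first construction the slow coordinates follow a spiral. This is a classical device for producing nonconvergent descent sequences; see \cite{AMA05}.

\begin{theorem}\label{thm:spiral}
Consider a kernel \eqref{eq:sep} with $n\ge5$, and let $\lambda,L>0$ be arbitrary.
\begin{enumerate}
\item There are a function $f$ with $L$-Lipschitz gradient and a run of \eqref{eq:L} none of whose cluster points is stationary.
\item If $\phi$ is not subentropic, the same is true of \eqref{eq:R}.
\end{enumerate}
\end{theorem}
\begin{proof}
We may take $n=5$, since coordinates on which $f$ does not depend remain fixed. In case (ii), after replacing $\theta(t)$ by $\theta(1-t)$ if necessary, $\alpha\coloneqq a(0+)$ is positive.

Let $\bar z\coloneqq(\frac12,\frac12)$ and $e(\vartheta)\coloneqq(\cos\vartheta,\sin\vartheta)$. We index the run by $k\ge k_0$, where $k_0\ge2^7$ is chosen at the end. Set
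\[
\vartheta_k\coloneqq k^{1/7},\qquad z^k\coloneqq\bar z+\tfrac14\bigl(1+\vartheta_k^{-1}\bigr)e(\vartheta_k),\qquad w_i(z)\coloneqq\tfrac14+4\ip{e(2\pi i/3)}{z-\bar z}
\]
for $i=1,2,3$. Then $z^k\in[\frac18,\frac78]^2$, $|w_i(z^k)|\le2$ and $\min_iw_i(z^k)\le-\frac14$. The objective will be
\[
f(x,z)\coloneqq f_0(z)+\varepsilon\sum_{i=1}^3x_iw_i(z).
\]
Fix $\varepsilon>0$ so small that the second term has an $(L/2)$-Lipschitz gradient. Put $\sigma\coloneqq\lambda\varepsilon$, and in case (ii) require also that $\sigma\le\alpha/100$.

\emph{Step 1: the coordinates $x$.} Define $x_i^{k+1}$ from $x_i^k$ by one step of the method with partial derivative $\varepsilon w_i(z^k)$. Comparison with an integral shows that $\sum_{l\le k}\cos(\vartheta_l-2\pi i/3)=O(k^{6/7})$. So the averages of $w_i(z^l)$ tend to $\frac14$, and there is a constant $T$, depending on $k_0$, such that
\[
\sum_{l=k_0}^{k-1}\bigl(w_i(z^l)-\tfrac18\bigr)\ge\frac k{16}-T\qquad\forall k\ge k_0 .
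\]
In case (i), start with $\theta'(x_i^{k_0})=\theta'(\frac12)-\sigma T$. Then $\theta'(x_i^k)\le\theta'(\frac12)-\sigma k/16$. Moreover, $\theta'(\frac12)-\theta'(t)\le a(\frac12)\ln\frac1{2t}$ for $t\le\frac12$.

In case (ii), choose $t\le\frac14$ with $a(2t)\le1.01\alpha$, and start with $x_i^{k_0}=te^{-\sigma T/\alpha}$. Lemma~\ref{thm:pin} and induction give $x_i^k\le te^{-\sigma k/(16\alpha)}$.

In both cases $x_i^k\le\frac12e^{-\gamma k}$, with $\gamma>0$ independent of $k_0$.

\emph{Step 2: the coordinates $z$.} The method moves $z^k$ to $z^{k+1}$ exactly when $\nabla f_0(z^k)$ takes a certain value $q^k$. Let $v_k\coloneqq\vartheta_{k+1}-\vartheta_k\sim\frac17k^{-6/7}$, and let $H_z$ be the Hessian of the kernel in the variables $z$. By Step~1 and uniform continuity of $\theta''$ on $[\frac18,\frac78]$, for either method
\[
q^k=-\tfrac1\lambda H_z(z^k)(z^{k+1}-z^k)+o(v_k)\qquad\text{as }k\to\infty,
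\]
uniformly in $k_0$. The increment $z^{k+1}-z^k$ has length comparable to $v_k$, and it differs from the next one by $o(v_k)$. Hence $|q^k|=O(v_k)$ and $|q^{k+1}-q^k|=o(|z^{k+1}-z^k|)$.

Let $j<k$. If $\vartheta_k-\vartheta_j\le\pi$, the pair is near with $\Lambda=2\pi$. Otherwise, the radii of $z^j$ and $z^k$ differ by at least a constant times $j^{-2/7}$, whereas
\[
|q^j|+|q^k|=O(j^{-6/7}),\qquad\sum_{l\ge j}|q^l|\,|z^{l+1}-z^l|=O(j^{-5/7})=o(j^{-4/7}).
\]
So for any $\delta>0$, Lemma~\ref{thm:interp} applies once $k_0$ is large. It provides $f_0$ with an $(L/2)$-Lipschitz gradient, and then $(x^k,z^k)$ is a run for $f$. Since the gap is continuous when $g=0$, the bound \eqref{eq:gaplow} passes to all cluster points.
\end{proof}

For the kernels \eqref{eq:sep} with $n\ge5$ and $\lambda L\le\inf\theta''$, Theorems~\ref{thm:general} and~\ref{thm:spiral} together give a complete answer. The left method never guarantees stationary cluster points on all problems with $L$-Lipschitz gradient. The right method does so if and only if the kernel is subentropic.

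\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:four}
For every $\eta>0$ there is a dimension $n$ with the following property. For every kernel \eqref{eq:sep} and all $\lambda,L>0$, there are arbitrarily small $\varepsilon'>0$ for which some $f$ with $L$-Lipschitz gradient has a run of \eqref{eq:R} satisfying $f(y^0)-\min_Cf\le nL$ and
\[
\gap(y^k)\ge\varepsilon'\qquad\text{for all }k\le(1/\varepsilon')^{4-\eta}.
\]
\end{theorem}
\begin{proof}
Choose an integer $N\ge1$ with $6/(N+2)<\eta$, and let $n\coloneqq2N+3$.

\emph{Step 1: a scale.} The sequence $a_j\coloneqq a(2^{-j})$ is nonincreasing, and $\sum_ja_j=\infty$ by essential smoothness. The terms with $a_j<j^{-2}$ have a finite sum. So do those with $a_{j-1}>1.01a_j$, since they decay geometrically. Hence there are arbitrarily small $t=2^{-j}$ such that
\[
\alpha\coloneqq a(t)\ge(\log_2t)^{-2}\qquad\text{and}\qquad a(2t)\le1.01\alpha .
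\]
All asymptotics below refer to $t\to0$ along these values. Set
\begin{gather*}
\varepsilon\coloneqq t^{1/5},\qquad\sigma\coloneqq\lambda\varepsilon,\qquad P\coloneqq\lfloor\alpha/(3\sigma)\rfloor,\\
v\coloneqq\varepsilon^2\ln^3(1/\varepsilon),\qquad M\coloneqq v^{-1/(N+2)},\qquad K\coloneqq\lfloor M^{N-1}/v\rfloor .
\end{gather*}
For small $t$ we have $\sigma\le\alpha/100$. Moreover, $\varepsilon/P=o(v)$.

\emph{Step 2: the coordinates $x$.} For $i=1,2,3$, let
\[
w_i^k\coloneqq\tfrac14+\cos\bigl(2\pi k/P-2\pi i/3\bigr).
\]
Start at $x_i^0=t$, and take right steps with partial derivatives $\varepsilon w_i^k$. We show by induction that $x_i^k\le\frac32t$. Suppose that this holds up to $k$ and that $x_i^{k+1}>t$. By Lemma~\ref{thm:pin}, $x_i^{k+1}\le2t$. Let $j\le k$ be the last index with $x_i^j\le t$. The same lemma gives
\[
\ln\frac{x_i^{k+1}}t\le\frac\sigma\alpha\sum_{l=j}^k\bigl(\tfrac18-w_i^l\bigr)\le\frac{\sigma P}\alpha\le\frac13<\ln\frac32 .
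\]
Here we used that each term is below $1$, and that the sum over a full period is negative.

\emph{Step 3: the coordinates $z$.} With $\bar z$ and $e$ as in the previous proof, let
\[
z^k\coloneqq\bigl(\bar z+\tfrac14e(kv/M^i)\bigr)_{i=0}^{N-1}\in[\tfrac14,\tfrac34]^{2N}.
\]
The points $y^k\coloneqq(x^k,z^k)$, $0\le k\le K$, begin a run provided that $\nabla f(y^k)$ equals
\[
q^k\coloneqq\bigl(\varepsilon w^k,\ \tfrac1\lambda H_z(z^{k+1})(z^k-z^{k+1})\bigr).
\]
We check the hypotheses of Lemma~\ref{thm:interp} for the data $(y^k,q^k)$. The increments of $x^k$ are $O(t)=o(v)$. Those of $z^k$ have length comparable to $v$, and they change by $O(v^2)$ from one step to the next. Therefore
\[
|q^{k+1}-q^k|=O(\varepsilon/P)+o(v)=o(|y^{k+1}-y^k|).
\]
If $(k-j)v\le1$, the block $i=0$ shows that the pair $j<k$ is near, with $\Lambda$ depending only on $N$. Otherwise, some $i\le N-1$ satisfies $1/M<(k-j)v/M^i\le1$, and so $|y^k-y^j|\ge1/(2\pi M)$. On the other hand, $|q^j|+|q^k|=O(\varepsilon)=o(1/M)$, and
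\[
\sum_{l<K}\bigl|\ip{q^l}{y^{l+1}-y^l}\bigr|=O\bigl(K(\varepsilon t+v^2)\bigr)=O(vM^{N-1})=O(M^{-3}).
\]
So, for any fixed $\delta>0$, the pair is far once $t$ is small. Lemma~\ref{thm:interp} now provides $f$ with an $L$-Lipschitz gradient.

Since $|\nabla f(y^0)|=O(\varepsilon)$ and $C$ has diameter $\sqrt n$, we have $f(y^0)-\min_Cf\le nL$ for small $t$. By \eqref{eq:gaplow}, $\gap(y^k)\ge\varepsilon'\coloneqq\varepsilon/8$ for all $k\le K$. Finally,
\[
K=\lfloor v^{-(2N+1)/(N+2)}\rfloor=\varepsilon^{-4+6/(N+2)+o(1)}\ge(1/\varepsilon')^{4-\eta}
\]
for small $t$.
\end{proof}

\section{Conclusion}

Because the right proximal mapping is defined at boundary points of its natural domain, it can leave points at which the left mapping is trapped. On bounded domains it does so for every subentropic kernel. Under Assumption~\ref{ass:A}, these are exactly the kernels with guarantees uniform in the starting point, and on bounded spectrahedra the guarantees can be made polynomial.

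Two questions remain open. On a general convex body we have only the slow bound of Theorem~\ref{thm:general}, and we do not know whether some Legendre kernel always gives a polynomial one. We have also not addressed convergence of the whole sequence of iterates, which for nonconvex problems presumably needs a condition of {\L}ojasiewicz type.

\end{document}
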